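# Three Newton Steps Remove Data Exactly from the High-dimensional Lasso and Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of parameters $p$ is proportional to the sample size $n$, existing certificates for Newton-based unlearning need a smooth objective, and they hide the remaining error with noise. This excludes the Lasso and the support vector machine (SVM), whose active sets change in about $\sqrt n$ places when one observation is deleted.

We show that under Gaussian designs these estimators can be unlearned *exactly*. After $m$ deletions chosen independently of the data, the error of the $t$-th active-set Newton step is $n^{1/2+o(1)}(m/n)^{(3/2)^t/2}$, with matching upper and lower bounds, until it becomes zero. For $m=n^\alpha$ the threshold for exactness at step $t$ is $\alpha=1-2(2/3)^{t-1}$. In particular, for $\alpha<1/9$, three steps return the retrained model and two do not. Given one stored matrix, a single deletion costs $n^{3/2+o(1)}$ operations, less than one pass over the data. For requests that depend on the data, a bounded number of perturbed steps gives certified removal for every $\alpha<1$.

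## 1 Introduction

Machine unlearning seeks a cheap way to turn a trained model into the one that would have been trained without certain observations (Cao and Yang, 2015). For convex models, the standard method takes Newton steps from the trained parameters and then adds noise (Guo et al., 2020; Sekhari et al., 2021). Zou et al. (2025) analyzed this method when $n/p\to\gamma_0\in(0,\infty)$, and proved that two steps suffice for a bounded number of deletions. They assume a smooth loss and a smooth, strongly convex regularizer, and they leave the non-differentiable case open.

That case contains some of the main estimators of high-dimensional statistics, and it is not a limit of the smooth theory. The Hessian jumps whenever the active set changes, and one deletion already causes polynomially many changes. The classical local theory of non-smooth Newton methods applies only once the active set is essentially correct. We therefore ask:

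> **Can a few Newton steps remove data from a non-smooth model in high dimensions, and exactly how many are needed?**

We answer this for piecewise linear-quadratic objectives whose solutions satisfy a regularity condition. We prove the condition for the Lasso, the elastic net and the SVM. The contributions are as follows.

1. We determine the error of every Newton iterate up to a factor $n^{o(1)}$. The order of convergence is $3/2$.
2. We show that the iteration reaches the retrained model after a bounded number of steps, and we determine that number. No noise is needed and no accuracy is lost.
3. We show that for $m\le n^{1/3-c}$ the whole procedure costs less than reading the data.
4. We obtain the certificate of Zou et al. (2025), uniformly over all requests of size up to $n^{1-c}$.

## 2 Our framework

### 2.1 Exact and approximate removal

The data are $\mathcal D=\{(y_i,x_i)\}_{i\le n}$, and $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$. Throughout, $n/p\to\gamma_0\in(0,\infty)$. For a request $\mathcal M\subset[n]$ and finite convex functions $\ell(y|\cdot)$ and $r_j$, let

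$$\hat\beta_{\setminus\mathcal M}=\arg\min_\beta\ \sum_{i\notin\mathcal M}\ell(y_i|x_i^\top\beta)+\sum_{j\le p}r_j(\beta_j),\qquad \hat\beta=\hat\beta_{\setminus\emptyset}.\tag{1}$$

An update $\tilde\beta_{\setminus\mathcal M}$ is *exact* if it equals $\hat\beta_{\setminus\mathcal M}$.

For a perturbed update $\tilde\beta_{\setminus\mathcal M}+\mathbf b$ we use two criteria of Zou et al. (2025). The update is *$(\phi,\epsilon)$-PAR* if the following holds with probability at least $1-\phi$ over $\mathcal D$: for all $|\mathcal M|\le m$, the conditional laws of $\tilde\beta_{\setminus\mathcal M}+\mathbf b$ and $\hat\beta_{\setminus\mathcal M}+\mathbf b$ agree on every set up to a factor $e^{\pm\epsilon}$. Its *generalization error divergence* (GED) is the conditional mean absolute difference between its loss and that of $\hat\beta_{\setminus\mathcal M}$ at a fresh observation.

If $\mathbf b$ has density proportional to $e^{-\epsilon\|\mathbf b\|/R}$, the PAR inequalities hold whenever $\max_{\mathcal M}\|\tilde\beta_{\setminus\mathcal M}-\hat\beta_{\setminus\mathcal M}\|\le R$ (Zou et al., 2025, Lemma 3.3).

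### 2.2 Non-smooth regularized ERM

A vector $\beta$ solves (1) with $\mathcal M=\emptyset$ if and only if there are $u_i\in\partial\ell(y_i|x_i^\top\beta)$ with $-(X^\top u)_j\in\partial r_j(\beta_j)$. We work in $\mathbb R^N$, $N=p+n$, whose coordinates form two *sides*, the features and the samples. Put

$$a=\begin{pmatrix}\beta\\u\end{pmatrix},\qquad K=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix},\qquad z=(I+K)a.$$

Let $P_j=\operatorname{prox}_{r_j}$ for a feature, and $P_i=\mathrm{id}-\operatorname{prox}_{\ell(y_i|\cdot)}$ for a sample. In this parametrization, due to Minty (1962), optimality means $a=P(z)$, that is,

$$z=(I+K)P(z).\tag{2}$$

Deleting $\mathcal M$ replaces $P_i$ by the zero map for $i\in\mathcal M$.

Our maps $P_k$ are piecewise affine. We call their breakpoints *kinks*, and the half-open intervals between kinks *pieces*. A *pattern* $\pi$ selects one piece for each coordinate. We write $P^\pi$ for the affine map that agrees with $P$ on the selected pieces, and $D$ for its diagonal matrix of slopes. Set

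$$J=I-(I+K)D,\qquad W=J^{-1}(I+K).$$

### 2.3 Newton method

Let $z^0$ solve the full problem. Let $\pi_0$ be its pattern, with the zero map on $\mathcal M$. Step $t\ge1$ has two parts.

1. Solve the linear system $z^t=(I+K)P^{\pi_{t-1}}(z^t)$. Put $a^t=P^{\pi_{t-1}}(z^t)$, and let $\tilde\beta^{(t)}_{\setminus\mathcal M}$ be its feature part.
2. Keep each piece $\pi_{t-1}(k)$ that contains $z^t_k$. Replace every other piece by its neighbor on the side of $z^t_k$. This defines $\pi_t$.

This is the primal-dual active-set method, a form of semismooth Newton method (Hintermüller et al., 2002). For the Lasso, a step solves the normal equations on the current signed support. It then drops the coefficients of wrong sign and adds the features that violate their optimality condition.

If $\pi_t=\pi_{t-1}$, the output is exact. Exactness can therefore be checked at run time.

### 2.4 Notations

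Norms are Euclidean or operator norms, and $\iota_k$ is the $k$-th basis vector. The positive constants $c,C$ may change from line to line. "W.h.p." means with probability tending to one.

We write $A\prec B$ if $\mathbb P(A>n^\nu B)\to0$ for every $\nu>0$, and $A\approx B$ if $A\prec B\prec A$. A bound with a free coordinate or set index holds for all values of that index simultaneously.

For a solution $z$ of (2), the *gap* $g_k$ is $z_k$ minus the nearest kink of $P_k$, with $|g_k|=\infty$ if there is none. Let $V(\delta)=\{k:|g_k|\le\delta\}$. The set $\mathcal K$ consists of all samples and of those features that have a kink.

## 3 Our contributions

### 3.1 Main assumptions

**Assumption A1.** Each $P_k$ is continuous and piecewise affine, with at most $q$ kinks at mutual distance at least $c$, where $q\ge1$ is fixed. Its slopes are *admissible*, meaning that they lie in $\{0,1\}\cup[c,1-c]$. The slope changes by at least $c$ at each kink.

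**Assumption B1.** The observations are i.i.d. with $x_i\sim\mathcal N(0,I_p/n)$. The law of $y_i$ given $x_i$ depends only on $x_i^\top\beta^*$, where $\beta^*\ne0$. We put $\theta=\beta^*/\|\beta^*\|$ and $\beta^\perp=\beta-\theta\theta^\top\beta$.

A pattern is *$b$-balanced* if, on each side, the number of positive slopes exceeds by at least $bn$ the number of slopes equal to one on the other side. For the Lasso, this says that the support size is bounded away from both $0$ and the sample size.

**Assumption B2.** For every deterministic $\mathcal M$ of size $o(n)$, including $\emptyset$, the problem without $\mathcal M$ has w.h.p. a solution with the following properties.

1. Its pattern is $b_n$-balanced, with $b_n>0$ and $1/b_n=O_p(1)$.
2. $\|\beta\|\prec\sqrt n$, $\ \|\beta^\perp\|\succ\sqrt n$ and $\|u\|\succ\sqrt n$. Also $|z_k|+|a_k|\prec1$ for $k\in\mathcal K$, and $|\theta_j|\prec n^{-1/2}$ for features $j\in\mathcal K$.
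3. $|V(\delta)|\prec n\delta$ for every deterministic sequence $\delta>0$, and $|V(\delta)|\succ n\delta$ if $n^{-1+c}\le\delta\le n^{-c}$.
4. With the original maps $P_i$, the quantity $\varrho=(\sum_{i\in\mathcal M}P_i(z_i)^2)^{1/2}$ satisfies $\varrho\approx|\mathcal M|^{1/2}\,1\{\varrho>0\}$.

If $\varrho=0$, then $z$ also solves the full problem, so there is nothing to remove.

**Example 3.1 (Lasso and elastic net).** Let $y_i\sim\mathcal N(x_i^\top\beta^*,\sigma^2)$, $\ \ell(y|v)=(y-v)^2/2$ and $r_j(\beta)=\lambda|\beta|+\eta\beta^2/2$. The constants $\sigma,\lambda>0$ and $\eta\ge0$ are fixed. Suppose $\|\beta^*\|_\infty\le C$, $\ \|\beta^*\|^2\ge cp$, and at least $cp$ entries of $\beta^*$ vanish. Then
$$P_j(z)=\operatorname{sign}(z)(|z|-\lambda)_+/(1+\eta),\qquad P_i(z)=(z-y_i)/2.$$
The plain Lasso with $p>n$ is included.

**Example 3.2 (SVM).** Let $y_i\in\{\pm1\}$ follow any model allowed by B1. Let $\ell(y|v)=(1-yv)_+$ and $r_j(\beta)=\eta_j\beta^2/2$, with $c\le\eta_j\le C$. Then
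$$P_j(z)=z/(1+\eta_j),\qquad P_i(z)=-y_i\min\{1,(1-y_iz)_+\}.$$
After whitening, this covers the usual SVM with any feature covariance whose eigenvalues lie in $[c/n,C/n]$.

**Proposition 3.1.** *Both examples satisfy Assumptions A1, B1 and B2, with $q=2$, for every $\gamma_0$.*

In Example 3.1, $\varrho>0$ almost surely. In Example 3.2, $\varrho=0$ means that no deleted point is a support vector, and this has vanishing probability if $m\to\infty$.

### 3.2 Main theorems and their implications

Let $1\le m=n^{\alpha+o(1)}$ with $0\le\alpha<1$, and define

$$\delta_t=\Big(\frac mn\Big)^{\frac12(3/2)^t},\qquad \alpha_t=1-2\Big(\frac23\Big)^{t-1}.$$

**Theorem 3.2 (Exact removal).** *Assume A1, B1 and B2. Let $\mathcal M$ have size $m$ and be chosen independently of the data. For each fixed $t\ge1$, the first $t$ steps are well defined w.h.p., and the following hold.*

*(a) If $\alpha>\alpha_t$, then on the event $\varrho>0$ the pattern $\pi_{t-1}$ is wrong in $\approx n\delta_{t-1}$ coordinates, and*
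$$\big\|\tilde\beta^{(t)}_{\setminus\mathcal M}-\hat\beta_{\setminus\mathcal M}\big\|\approx\sqrt n\,\delta_t .$$

*(b) If $\alpha<\alpha_t$, then $\tilde\beta^{(t)}_{\setminus\mathcal M}=\hat\beta_{\setminus\mathcal M}$ w.h.p.*

Away from the thresholds, the number of steps to exactness is thus the smallest integer above $1+\log_{3/2}\frac{2}{1-\alpha}$. Since $\alpha_2<0$, two steps do not suffice. The next thresholds are $\alpha_3=1/9$, $\alpha_4=11/27$ and $\alpha_5=49/81$. For one deletion, up to factors $n^{o(1)}$:

| Step | Wrong pieces used | Error |
|---|---|---|
| 1 | $n^{1/2}$ | $n^{-1/4}$ |
| 2 | $n^{1/4}$ | $n^{-5/8}$ |
| 3 | $0$ | $0$ |

The second theorem allows the request to depend on the data, and it bounds the cost. Put $\bar q=1$ if $\alpha<1/3$, and $\bar q=q$ otherwise.

**Theorem 3.3 (All requests).** *Assume A1, B1 and B2. W.h.p., for all $|\mathcal M|\le m$, the solution $\hat\beta_{\setminus\mathcal M}$ is unique and all steps are well defined. For each fixed $t$,*
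$$\max_{|\mathcal M|\le m}\big\|\tilde\beta^{(t)}_{\setminus\mathcal M}-\hat\beta_{\setminus\mathcal M}\big\|\prec R_t:=\sqrt m\,(m/n)^{\lceil t/\bar q\rceil/4}.$$
*If $z^0$ and the matrix $W$ of the full solution are stored, each step takes $\prec(nm)^{3/2}$ arithmetic operations.*

Now add Laplace noise with $R=n^\nu R_t$, for small $\nu>0$. The output is $(o(1),\epsilon)$-PAR. Since $\mathbb E\|\mathbf b\|^2=p(p+1)R^2/\epsilon^2$, the GED in both examples is $\prec\sqrt nR/\epsilon+nR^2/\epsilon^2$. For fixed $\epsilon$ it vanishes once

$$\lceil t/\bar q\rceil>2\,\frac{1+\alpha}{1-\alpha}.$$

So three perturbed steps handle all requests when $\alpha<1/5$, and a bounded number handles any $\alpha<1$.

Taking $m=1$ has another consequence. After one matrix inversion, all $n$ leave-one-out fits can be computed to any fixed polynomial accuracy in $n^{5/2+o(1)}$ operations.

### 3.3 Why Two Newton Steps are Insufficient

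This subsection is heuristic. The proofs are in the appendix.

Suppose the current error has entries of size $\delta$. The pattern is then wrong on a fixed fraction of the $n\delta$ coordinates within $\delta$ of a kink. Each of them adds an error of size $\delta$ to the next linear system, and no other coordinate adds any. This source has norm $\sqrt{n\delta^3}$. If the design spreads it evenly, the next error has entries of size $\delta^{3/2}$. The smallest gap is about $1/n$, so the pattern becomes correct once $\delta\ll1/n$. For $m=1$ the successive scales are $n^{-1/2}$, $n^{-3/4}$ and $n^{-9/8}$.

The difficulty is the claim of even spreading. The source depends on the design, and it does so discontinuously. At scales below $n^{-1/2}$, deleting one row or column can replace the set of wrong pieces entirely, so the usual leave-one-out comparison is unavailable.

We instead condition on the retrained solution and on all previous iterates. Given these, the design is Gaussian off a subspace of bounded dimension, reweighted by a product of determinants. We show that the normalized weight has a bounded second moment. Each step can then be analyzed as if it used a fresh design.

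## 4 Related Work

### 4.1 Summary of the existing results

Guo et al. (2020) and Sekhari et al. (2021) established certified removal by a Newton step. In the proportional regime, Pandey et al. (2025) show that one step suffices under a Gaussian certificate, and Shang et al. (2026) treat sequential requests. Rubinstein and Hopkins (2026) give sharp one-step errors for logistic regression with $m,p\ll\sqrt n$. All of these results concern smooth objectives.

Exact updates that follow a homotopy, one pivot at a time, are classical for the SVM (Cauwenberghs and Poggio, 2000) and the Lasso (Garrigues and El Ghaoui, 2008). By Theorem 3.2(a), they need at least $n^{-o(1)}\sqrt{nm}$ pivots here.

The iteration of Section 2.3 is also classical (Júdice and Pires, 1994; Hintermüller et al., 2002). It can cycle in the worst case (Ben Gharbia and Gilbert, 2012), yet it is observed to stop after very few steps (Schmelzer and Stoll, 2026). Our contribution is its analysis.

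The proof builds on earlier techniques. Conditioning a Gaussian matrix on an iteration is due to Bolthausen (2014) and Bayati and Montanari (2011), whose iterates are explicit matrix-vector products. Determinant weights for implicitly defined points come from the Kac–Rice method; see Maillard et al. (2020), Asgari et al. (2025), and the multi-level formula of Dembo and Subag (2024). Our concentration bound for the log-determinant follows Guionnet and Zeitouni (2000).

### 4.2 Detailed comparison with Zou et al. (2025)

We adopt their regime, their criteria and their question about the number of steps. They bound the error of step $t$ by $(m^3/n)^{2^{t-2}}$, up to logarithms, for smooth objectives and $m=o(n^{1/3})$. Their evidence that one step is insufficient is heuristic and numerical.

Our results cover objectives that they exclude and requests of size up to $n^{1-c}$. We prove matching lower bounds, and for requests independent of the data we need no noise. Their results allow non-quadratic smooth losses and general covariances, so neither set of assumptions contains the other.

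### 4.3 Literature on approximate leave-one-out cross validation

For $m=1$, our first step is the fixed-active-set approximation of Wang et al. (2018), studied by Auddy et al. (2024). The closest result is by Lin et al. (2026). They allow smooth losses, correlated designs and block penalties, and they require a ridge term. Up to logarithms, they bound the number of active-set changes by $\sqrt n$ and the error of the fit on the old active set by $n^{-1/4}$. Theorem 3.2 shows that both exponents are attained. Their work does not treat later steps or exactness.

## 5 Limitations

The Lasso result assumes uncorrelated Gaussian features, and we do not know the step count under correlation. The lower bounds concern this iteration, not all algorithms. At $\alpha=\alpha_t$ we determine the count only up to one step. The results are asymptotic, and the margin $n^{-1/8}$ at the third step decays slowly; we report no experiments.

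Exactness refers to the released model for one request. The stored matrix still depends on the deleted data, and the cost of refreshing it is not included.

## Appendix A: Detailed Proofs

Section A.1 finds the law of the design given the iterates. Section A.2 uses it to describe one linear solve. Sections A.3 and A.4 prove the theorems, and Section A.5 verifies the examples.

Fix $\phi>0$. By B2(1), there is $b>0$ such that the pattern of the solution is $3b$-balanced with probability at least $1-\phi$ for large $n$. In Sections A.1–A.4 we work on this event, and we let $\phi\to0$ at the end. Every other pattern we meet differs from this one in $o(n)$ coordinates, so it is $2b$-balanced.

Call a matrix *good* if its norm is at most $1/\kappa$, and every submatrix whose two dimensions differ by at least $bn$ has least singular value at least $\kappa$. Here $\kappa>0$ is a small constant. By Lemmas B.1 and B.2, $X$ is good with probability at least $1-e^{-n}$, and then $\|J^{-1}\|+\|W\|\le C$ for all $b$-balanced patterns.

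We use two facts repeatedly. First, suppose $z=(I+K)a$, $\ z'=(I+K)a'$ and $a'-a=D(z'-z)+\xi$. Then

$$z'-z=W\xi,\qquad a'-a=(I+DW)\xi.\tag{3}$$

Second, the solutions of (2) form a convex set, because they are a linear image of the saddle points of a convex-concave function. A solution with no zero gap and invertible $J$ is isolated, and hence unique. By B2(3) with $\delta=n^{-2}$, this holds w.h.p. for the full solution $z^0$ and for the retrained solution, which we denote by $z^\star$.

### A.1 The design given the iterates

A *history* is an initial segment of $(z^\star,z^0,z^1,\dots)$ of fixed length. Each entry solves the linear system of some pattern. Let $\mathcal A\subset\mathbb R^N$ be spanned by $(\theta,0)$ and by the feature part and the sample part of each corresponding vector $a$.

The history is *nondegenerate* if these spanning vectors are linearly independent, its matrices $J$ are invertible, and $z^\star$ and $z^0$ (if included) have no zero gap.

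Let $\Lambda$ be the projection onto $\mathcal A$, and put $\Pi=I-\Lambda=\operatorname{diag}(\Pi_\beta,\Pi_u)$. On the event of nondegeneracy, let $\mathcal H$ be the $\sigma$-field generated by $y$, the history, its patterns and $K\Lambda$. Take an independent matrix $G$ with i.i.d. $\mathcal N(0,1/n)$ entries, and set

$$X'=X+\Pi_u(G-X)\Pi_\beta .$$

The law of $X'$ given the data depends only on $\mathcal H$.

**Lemma A.1.** *Let $\mathcal E$ be an $\mathcal H$-measurable set of matrices. On the event that the history is nondegenerate, its patterns are $b$-balanced and $X$ is good,*
$$\mathbb P(X\in\mathcal E\mid\mathcal H)\le C\,\mathbb P(X'\in\mathcal E\mid\mathcal H)^{1/2}.$$

*Proof.* Condition on $y$ and $X\theta$, so that $X$ has a Gaussian density $f$ on an affine space.

*Step 1: an exact formula.* Fix a deterministic list of patterns, indexed by $r$. Write $P^r$ for their affine maps, $J_r(X)$ for their matrices and $z^r(X)$ for their solutions. Put $\Delta(X)=\prod_r|\det J_r(X)|$. Let $\mathcal U$ be the open set where $\Delta\ne0$ and the spanning vectors are independent. We may assume that it is nonempty, so the polynomial $\Delta^2$ is nonzero almost everywhere.

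For $\varsigma>0$, let $z^r_\varsigma$ solve $z-(I+K)P^r(z)=\varsigma Z^r$, where the $Z^r$ are independent standard Gaussian vectors. Let $\varphi_\varsigma$ be the density of $\varsigma Z^r$. By a change of variables, $(X,(z_\varsigma^r)_r)$ has density

$$f(X)\,\Delta(X)\prod_r\varphi_\varsigma\big(z^r-(I+K)P^r(z^r)\big).$$

Construct $X'_\varsigma$ from these perturbed solutions. For fixed $(z^r)$, write $X=X_0+X_1$ with $X_1=\Pi_uX\Pi_\beta$. Then $f(X)=f_0(X_0)f_1(X_1)$, and the factors $\varphi_\varsigma$ depend only on $X_0$. Moreover $X'_\varsigma=X_0+X_1'$, where $X_1'$ is an independent draw from $f_1$. After weighting by $\Delta(X'_\varsigma)$, the joint density is symmetric in $X_1$ and $X_1'$. Hence

$$\mathbb E[F(X,X'_\varsigma)\Delta(X'_\varsigma)]=\mathbb E[F(X'_\varsigma,X)\Delta(X'_\varsigma)].$$

On $\{X\in\mathcal U\}$ we have $X'_\varsigma\to X'$ as $\varsigma\to0$. By dominated convergence, the identity holds with $X'$ for continuous $F$ compactly supported in $\mathcal U^2$. It therefore holds for all nonnegative Borel $F$ on $\mathcal U^2$.

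If $X\in\mathcal U$ and $\Delta(X')\ne0$, then $X'$ lies in $\mathcal U$ and has the same $z^r$ and $K\Lambda$ as $X$. Apply the identity to $F(X,X')=F_0(X)/\mathbb E[\Delta(X')\mid X]$ with $F_0\ge0$ arbitrary. This gives

$$\mathbb P(X\in\mathcal E\mid\mathcal H)=\frac{\mathbb E[1\{X'\in\mathcal E\}\Delta(X')\mid\mathcal H]}{\mathbb E[\Delta(X')\mid\mathcal H]}\tag{4}$$

for the fixed list.

On $\mathcal U$, the vectors $z^r$ determine whether this list belongs to the true nondegenerate history. By uniqueness of $z^\star$ and $z^0$, these events are disjoint for different lists. So (4) holds for the true history.

*Step 2: the weight.* Given $\mathcal H$, Lemma B.1 shows that $X'$ is good, with a smaller $\kappa$, with probability at least $1-e^{-n}$. In that case all singular values $\sigma_k(J_r(X'))$ exceed a constant $c_0$. Put
$$\psi=\sum_{r,k}\log\max\{\sigma_k(J_r(X')),c_0\}.$$
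Then $\Delta(X')\le e^\psi$, with equality when $X'$ is good.

The vector of singular values is 1-Lipschitz in the Frobenius norm, so $\psi$ is $C\sqrt n$-Lipschitz in $G$. By Lemma B.3(a), $\psi$ has sub-Gaussian fluctuations of order one about a constant $\psi_0$. Thus $\mathbb E[\Delta(X')^2\mid\mathcal H]\le Ce^{2\psi_0}$ and $\mathbb E[\Delta(X')\mid\mathcal H]\ge ce^{\psi_0}$. Apply the Cauchy–Schwarz inequality to (4). ∎

### A.2 The response to a sparse source

Fix a nondegenerate history with $b$-balanced patterns. Define

$$\mu_k=n^{-1/2}+\|\Lambda\iota_k\|+\|\Lambda K\iota_k\|,\qquad\langle\zeta\rangle=\sum_k\mu_k|\zeta_k|.$$

When $X$ is good, $\|\mu\|\le C$.

**Lemma A.2.** *Let $D$ be admissible, $2b$-balanced and $\mathcal H$-measurable. There is a bounded diagonal matrix $\Omega$, depending only on $D$, with*
$$c\le1-(D'-D_k)\Omega_k\le C\quad\text{for every admissible slope }D',\tag{5}$$
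*such that $W_0=W-\Omega$ has the properties below. The objects $\zeta$, $U$, $s_k$ and $\Gamma$ are assumed $\mathcal H$-measurable, and $d=(I+DW)\zeta$.*

*(a) $|(W_0\zeta)_k|\prec\|\zeta\|/\sqrt n+\mu_k\langle\zeta\rangle$.*

*(b) $\|(W_0)_{TT}\|\prec\sqrt{|T|/n}+\sum_{k\in T}\mu_k^2$ for all sets $T$.*

*(c) $\|\Lambda d\|\prec\langle\zeta\rangle$.*

*(d) Suppose $|\operatorname{supp}\zeta|=o(n)$ and $\langle\zeta\rangle\le n^{-c}\|\zeta\|$. Then each side of $d$ has norm $\approx\|\zeta\|$. Suppose also that $U$ is disjoint from $\operatorname{supp}\zeta$, that $|U|\ge n^c$, and that $\mu_k\langle\zeta\rangle\le n^{-1/2-c}\|\zeta\|$ on $U$. Then for any signs $s_k$ and any $\nu>0$, w.h.p. at least a third of the $k\in U$ satisfy $s_k(W_0\zeta)_k\ge n^{-1/2-\nu}\|\zeta\|$.*

*(e) Let $\Gamma$ act coordinatewise by $C$-Lipschitz maps that vanish off a set $T$. Suppose $|T|\le n^{1-c}$ and $\mu_k\prec n^{-1/2}$ on $T$. Put $\zeta=\Gamma(0)$. Then w.h.p. the equation $\xi=\Gamma(W_0\xi)$ has a unique solution, and*
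$$\|\xi-\zeta\|\prec\sqrt{|T|/n}\,\|\zeta\|,\qquad|(W_0\xi)_k|\prec\mu_k\|\zeta\|\quad(k\notin\operatorname{supp}\zeta).$$

*Proof.* By Lemma A.1, it suffices to fix $\mathcal H$ and prove the claims for $X'$. Primes mark matrices built from $X'$, and tildes mark matrices built from $G$. We may assume that both are good.

Put $\Omega=\mathbb E[\tilde W1\{G\text{ good}\}]$. This is diagonal by Lemma B.3(b), and it satisfies (5) by Lemma B.2(b).

*Parts (a)–(c).* Let the columns of $Q$ be an orthonormal basis of $\mathcal A$, and put $F=[Q,KQ,\tilde KQ]$. With $Y=K-\tilde K$, we have
$$L:=K'-\tilde K=\Lambda Y+Y\Lambda-\Lambda Y\Lambda.$$
Since $Y$ is skew-symmetric, $L=FS_1F^\top$ for a matrix $S_1$ of bounded size and norm.

Direct computation gives
$$J'(W'-\tilde W)=L(I+D\tilde W),\qquad J'^{-1}=\tilde J^{-1}(I+LDJ'^{-1}),\qquad\tilde J^{-1}=I+\tilde WD.$$
Therefore
$$W'-\tilde W=(I+\tilde WD)\,FS_2F^\top(I+D\tilde W),\qquad\|S_2\|\le C.$$

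Each column of $(I+\tilde WD)F$ and of $(I+D\tilde W)^\top F$ has the form $\Phi(G)v$. Here $v$ is a column of $Q$ or $KQ$, and $\Phi$ is as in Lemma B.3(b). Its $k$-th entry is thus $\prec|v_k|+n^{-1/2}\le\mu_k$. Hence

$$|(W'-\tilde W)_{kl}|\prec\mu_k\mu_l.\tag{6}$$

Lemma B.3(b) also gives
$$\|(\tilde W-\Omega)\zeta\|_\infty\prec\frac{\|\zeta\|}{\sqrt n},\qquad\|(\tilde W-\Omega)_{TT}\|\prec\sqrt{\frac{|T|}n},\qquad\|Q^\top(I+D\tilde W)\zeta\|\prec\langle\zeta\rangle.$$
Together with (6), these prove (a)–(c).

*Part (d).* By (6), it suffices to treat $e=\tilde W\zeta$ and $\tilde d=\zeta+De$. Since $e=(I+\tilde K)\tilde d$, we have $c\|\zeta\|\le\|\tilde d\|\le C\|\zeta\|$.

Fix $k\notin\operatorname{supp}\zeta$. Let $e^{[k]}$ and $d^{[k]}$ be the same vectors computed with $D_k$ replaced by $0$. Lemma B.2(b) gives $|e_k|\ge c|e^{[k]}_k|$ and $\|d^{[k]}-\tilde d\|\le C|e_k|$.

The vector $d^{[k]}$ vanishes at $k$. Its other entries solve equations that do not involve row or column $k$ of $\tilde K$. So $e^{[k]}_k=(\tilde Kd^{[k]})_k$ is conditionally $\mathcal N(0,\|d^{[k]}_{\rm opp}\|^2/n)$, where "opp" denotes the side not containing $k$. Uniformly in $k$, it follows that

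$$\mathbb P\big(|e_k|<n^{-1/2-\nu}\|\tilde d_{\rm opp}\|\big)\to0.\tag{7}$$

Each side has at least $bn$ coordinates outside $\operatorname{supp}\zeta$ with $D_k\ge c$. By (7) and Markov's inequality, the norm of each side of $\tilde d$ is $\succ$ the norm of the other. So both are $\approx\|\zeta\|$.

A second use of (7) shows that w.h.p. all but $o(|U|)$ of the $k\in U$ have $|e_k|\ge n^{-1/2-\nu}\|\zeta\|$. Conjugating $\tilde K$ by signs on $U$ preserves its law and changes only the signs of $e_U$. Given their magnitudes, these entries therefore have independent uniform signs. This proves (d).

*Part (e).* Let $\mathcal C$ be the class of good matrices with $\|(W_0)_{TT}\|\le n^{-c/3}$. By (b), $X'\in\mathcal C$ w.h.p. On $\mathcal C$, the map $\xi\mapsto\Gamma(W_0\xi)$ is a $\frac12$-contraction of $\mathbb R^T$. This gives existence, uniqueness and the first bound.

Fix $k\notin\operatorname{supp}\zeta$. Let $\xi^{[k]}$ be the fixed point with $\Gamma_k$ replaced by zero, and put $f_k=(W_0\xi^{[k]})_k$. Since $\Gamma_k(0)=0$, contraction gives $\|\xi-\xi^{[k]}\|\le C|f_k|$. Hence $|(W_0\xi)_k|\le C|f_k|$.

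By contraction and the resolvent identity, $f_k$ is a $C\|\zeta\|$-Lipschitz function of the matrix on $\mathcal C$, in operator norm. By Lemma B.3(a), it has sub-Gaussian deviations of order $\|\zeta\|/\sqrt n$ from a constant $\bar f_k$. It remains to bound $\bar f_k$.

Let $O=I-2\iota_k\iota_k^\top$. Conjugating $K'$ by $O$ preserves $\mathcal C$ and $\xi^{[k]}$, and it changes the sign of $f_k$. Now
$$K'=(K-\Pi K\Pi)+\Pi\tilde K\Pi,$$
and the $k$-th columns of $\Lambda$ and of $K-\Pi K\Pi$ have norm at most $C\mu_k$. So conjugating $\tilde K$ by $O$ produces a matrix within $C\mu_k$ of $OK'O$. This operation preserves the law of $G$. Hence $|2\bar f_k|\le C\mu_k\|\zeta\|$, and a union bound over $k$ finishes the proof. ∎

### A.3 Proof of Theorem 3.2

**A scalar reduction.** Take a solution $(z^\circ,a^\circ)$ with slopes $D$, and the matrices $W$, $\Omega$ and $W_0$ for those slopes. Given maps $\bar P_k$ as in A1, let $\Gamma_k(h)$ be the solution $\xi$ of

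$$\xi=\bar P_k(z^\circ_k+\Omega_k\xi+h)-a_k^\circ-D_k(\Omega_k\xi+h).\tag{8}$$

By (5), the left side minus the right side has slopes in $[c,C]$ as a function of $\xi$. So $\Gamma_k$ is well defined and $C$-Lipschitz, and $|\Gamma_k(0)|$ is within constant factors of $|\bar P_k(z^\circ_k)-a_k^\circ|$. If $\bar P_k$ is the map that defines $z^\circ$, then $\Gamma_k(h)=0$ for $|h|\le|g_k|$.

By (3), the vector $z^\circ+W\xi$ solves $z=(I+K)\bar P(z)$ if and only if $\xi=\Gamma(W_0\xi)$.

**The induction.** If $\varrho=0$, then $z^0=z^\star$ and all steps are exact. So we work on the event $\varrho>0$, which is determined by $y$ and $z^\star$. Gaps refer to $z^\star$.

Put $e^t=z^t-z^\star$ and $d^t=a^t-a^\star$. Let $B_t$ be the set where $\pi_t$ differs from the pattern of $z^\star$, and let $B_{-1}=\emptyset$. Consider three statements.

- **(U$_t$)** On $B_t$ we have $|g_k|\prec\delta_t$, and w.h.p. $\pi_t(k)$ is the piece beyond the nearest kink. On $\mathcal K\setminus\mathcal M$, we have $|e^t_k|+|d^t_k|\prec\delta_t+|g_k|1\{k\in B_{t-1}\}$.
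- **(N$_t$)** Each side of $d^t$ has norm $\approx\sqrt n\delta_t$. W.h.p., the projection of $d^t$ on the space $\mathcal A$ of the preceding history has norm at most $n^{1/2-c}\delta_t$.
- **(L$_t$)** $|B_t|\succ n\delta_t$ and $\sum_{k\in B_t}g_k^2\succ n\delta_t^3$.

For small $\nu>0$, define
$$U_t=V(n^{-2\nu}\delta_t)\setminus V(n^{-3\nu}\delta_t).$$
If $n\delta_t\ge n^c$, then $|U_t|\approx n^{1-2\nu}\delta_t$ by B2(3). In that case (L$_t$) follows once we show that $B_t$ contains a quarter of $U_t$ w.h.p., for every small $\nu$.

*Step 1: (U$_0$), (N$_0$) and (L$_0$) hold.* Use the history $(z^\star)$. By B2(2) and $\|X\theta\|_\infty\prec n^{-1/2}$, we have $\mu_k\prec n^{-1/2}$ on $\mathcal K$.

Apply (8) with $z^\circ=z^\star$, taking for $\bar P$ the maps of the full problem. Then $\zeta=\Gamma(0)$ is supported on $\mathcal M$. By B2(4), $\|\zeta\|\approx\sqrt m=\sqrt n\delta_0$. Also $\langle\zeta\rangle\prec\delta_0\|\zeta\|$.

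Let $T=\mathcal M\cup V(n^\nu\delta_0)$, so that $|T|\prec n^{1+\nu}\delta_0$. Set $\Gamma$ to zero off $T$, and let $\xi$ be the fixed point from Lemma A.2(e). Then $h=W_0\xi$ satisfies $|h_k|\prec\delta_0$ on $\mathcal K\setminus\mathcal M$. Thus w.h.p. $|h_k|<|g_k|$ off $T$, and $\xi$ also solves the untruncated equation. By uniqueness,
$$e^0=W\xi=\Omega\xi+h.$$
Off $\mathcal M$ we have $|\xi_k|\le C|h_k|$. This proves (U$_0$).

Next, $\|\xi-\zeta\|\prec(n^\nu\delta_0)^{1/2}\|\zeta\|$. So parts (c) and (d) of Lemma A.2 give (N$_0$).

By part (d), on a third of $U_0$ the entry $(W_0\zeta)_k$ has sign opposite to $g_k$ and size at least $n^{-\nu}\delta_0$. By parts (b) and (e),
$$\|(W_0(\xi-\zeta))_T\|\prec n^\nu\delta_0\sqrt m.$$
The number of entries of this vector exceeding $n^{-\nu}\delta_0/2$ in size is therefore $\prec n^{4\nu}m$, which is $o(|U_0|)$.

So on a quarter of $U_0$, the numbers $g_k+h_k$ and $g_k$ have opposite signs. Any such $k$ lies in $B_0$. Otherwise $\xi_k=0$, and $z^0_k=z^\star_k+h_k$ would lie beyond the kink. This proves (L$_0$).

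*Step 2: (U$_r$) and (N$_r$) for $r\le t$ imply (U$_{t+1}$).* Use the history $(z^\star,z^0,\dots,z^t)$. Take an orthonormal basis of the initial space $\mathcal A$, and add the normalized sides of $d^0,\dots,d^t$. By (N$_r$), their Gram matrix is $I+o(1)$. So the history is nondegenerate w.h.p.

Since $Kd^r=e^r-d^r$, the statements (U$_r$) give, on $\mathcal K\setminus\mathcal M$,
$$\mu_k\prec n^{-1/2}\Big(1+\sum_{r=1}^t\frac{|g_k|1\{k\in B_{r-1}\}}{\delta_r}\Big).$$
We have $\delta_{r-1}/\delta_r=\delta_r^{-1/3}$, and $|g_k|\prec\delta_t$ on $B_t$. Hence

$$\mu_k\prec n^{-1/2}\delta_t^{-1/3}\ \text{ on }\mathcal K\setminus\mathcal M,\qquad\mu_k\prec n^{-1/2}\ \text{ on }B_t.\tag{9}$$

Let $D$ and $D^\star$ be the slopes of $\pi_t$ and of $z^\star$. Adjacent affine pieces agree at their common kink, so
$$P^{\pi_t}(z)=a^\star+D(z-z^\star)+\zeta,\qquad\zeta_k=(D_k-D_k^\star)\,g_k1\{k\in B_t\}.$$
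Both $D$ and $\zeta$ are determined by the history.

By B2(3), $|B_t|\prec n\delta_t$. So $D$ is $2b$-balanced and step $t+1$ is well defined. With (9) we also get
$$\|\zeta\|\prec\sqrt n\,\delta_{t+1},\qquad\langle\zeta\rangle\prec\sqrt n\,\delta_t^2.$$

By (3), $e^{t+1}=\Omega\zeta+h$ with $h=W_0\zeta$, where all matrices now belong to $D$. On $\mathcal K\setminus\mathcal M$, Lemma A.2(a) gives
$$|h_k|\prec\delta_{t+1}+\delta_t^{5/3}\le2\delta_{t+1}.$$
This proves the entrywise bound in (U$_{t+1}$).

The signed distance of $z_k^{t+1}$ from the kink nearest to $z_k^\star$ is

$$g_k+e_k^{t+1}=\big[1-(D_k^\star-D_k)\Omega_k\big]g_k+h_k.\tag{10}$$

By (5), the bracket lies in $[c,C]$. Since $e_k^{t+1}=o(1)$, no other kink is crossed, and $\pi_{t+1}(k)$ is the piece containing $z_k^{t+1}$. Thus $k\in B_{t+1}$ forces $|g_k|\le C|h_k|$. This proves (U$_{t+1}$).

*Step 3: if (L$_t$) also holds, then (N$_{t+1}$) holds.* Slopes jump by at least $c$, so $\|\zeta\|\approx\sqrt n\delta_{t+1}$. Hence $\langle\zeta\rangle\prec\delta_t^{1/2}\|\zeta\|$. Apply parts (c) and (d) of Lemma A.2.

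*Step 4: if moreover $n\delta_{t+1}\ge n^c$, then (L$_{t+1}$) holds.* Write $\zeta=\zeta'+\zeta''$, where $\zeta''$ is the restriction of $\zeta$ to $U_{t+1}$. Then $\|\zeta''\|\prec\sqrt n\,\delta_{t+1}^{3/2}$. By Lemma A.2(a), on $U_{t+1}$,
$$|(W_0\zeta'')_k|\prec\delta_{t+1}^{3/2}+\delta_t^{5/3}\le n^{-c}\delta_{t+1}.$$

Apply part (d) to $\zeta'$ and $U_{t+1}$, with $s_k=-\operatorname{sign}g_k$. On a third of $U_{t+1}$, the term $h_k$ dominates (10) and has sign opposite to $g_k$. These coordinates lie in $B_{t+1}$.

*Conclusion.* The quantity $n\delta_{t-1}$ grows polynomially if $\alpha>\alpha_t$, and it decays polynomially if $\alpha<\alpha_t$.

In the first case, the induction gives (U$_{t-1}$), (L$_{t-1}$) and (N$_t$). This proves (a).

For (b), take the least $t$ with $\alpha<\alpha_t$. Then $t\ge3$ and $\alpha>\alpha_{t-2}$. So (U$_r$) and (N$_r$) hold for $r\le t-2$, and Step 2 gives (U$_{t-1}$). By B2(3), $|B_{t-1}|\prec n\delta_{t-1}$, so $B_{t-1}$ is empty w.h.p. Hence $z^t=z^\star$, and later steps change nothing. ∎

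### A.4 Proof of Theorem 3.3

Apply Lemma A.2 with the empty request, so that the history consists of the full solution. In this section $W$, $\Omega$ and the gaps refer to that solution.

For a request $\mathcal M$, define $\Gamma$ by (8), with $z^\circ=z^0$ and with $\bar P$ the maps after deletion. By B2(2),
$$A:=2\max_{|\mathcal M|\le m}\|\Gamma(0)\|\prec\sqrt m.$$

Put $\delta=n^\nu\delta_0$ and $s=\lceil n^{3\nu}\sqrt{nm}\rceil$. Then $m+|V(\delta)|\le s/2$ w.h.p. Lemma A.2(b) gives
$$\omega:=\max\{\|(W_0)_{TT}\|:T\subset\mathcal K,\ |T|\le4s\}\prec\sqrt{s/n}.$$
In particular, w.h.p. $\omega=o(1)$ and $\omega^2A^2<\delta^2s/(2q)$. The rest of the proof is deterministic and holds for every $\mathcal M$.

*The retrained solution.* Let $\mathcal S$ be the set of vectors of norm at most $A$ that are supported on at most $s$ coordinates of $\mathcal K$. For $\xi\in\mathcal S$,

$$\#\{k\in\mathcal K:|(W_0\xi)_k|\ge\delta\}<s/(2q).\tag{11}$$

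Otherwise, restricting to $\lceil s/(2q)\rceil$ such coordinates would give $\delta^2s/(2q)\le\omega^2A^2$.

Hence $\xi\mapsto\Gamma(W_0\xi)$ maps the closed set $\mathcal S$ into itself and contracts it by a factor $C\omega$. Its fixed point $\xi^\infty$ gives a solution after deletion. By (11), every sufficiently close solution is also $s$-sparse, so it equals $\xi^\infty$ by the same contraction estimate. The solution is thus isolated, and hence unique.

*The iterates.* Write $z^t=z^0+W\xi^t$ and $h^t=W_0\xi^t$, with $\xi^t=0$ for $t\le0$.

By (5), the map $h\mapsto z^0_k+\Omega_k\Gamma_k(h)+h$ is increasing and bi-Lipschitz. So the pieces of $\bar P_k$ correspond to consecutive intervals of $h$, each of length at least $c$. Let $\Gamma_k^{\pi}$ be the affine extension of $\Gamma_k$ from the interval selected by $\pi$. Then $\xi^{t+1}=\Gamma^{\pi_t}(h^{t+1})$, and the pattern update moves one interval toward $h^{t+1}_k$.

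We claim that the interval $\pi_t(k)$ meets the convex hull of $h_k^{t-q+1},\dots,h_k^t$. The intervals meeting this hull are consecutive. Each of the last $q$ moves either approaches them or stays among them, and there are at most $q+1$ intervals. This proves the claim.

So $\Gamma_k^{\pi_t}$ and $\Gamma_k$ agree at some point of the hull. For every real $h$, it follows that

$$|\xi_k^{t+1}-\Gamma_k(h)|\le C\sum_{r=t-q+1}^{t+1}|h_k^r-h|.\tag{12}$$

Suppose $\xi^r\in\mathcal S$ for all $r\le t$. If $k\notin\mathcal M$ and $\pi_t(k)\ne\pi_0(k)$, then $|h_k^r|\ge|g_k|$ for one of the last $q$ indices $r$. By (11), $\pi_t$ therefore differs from the full-data pattern on a set $T_t$ of size at most $s$.

So step $t+1$ is well defined, and $\xi^{t+1}$ is supported on $T_t$. Taking $h=0$ in (12) gives
$$\|\xi^{t+1}\|\le A/2+C\omega\,(qA+\|\xi^{t+1}\|).$$
Hence $\xi^{t+1}\in\mathcal S$.

Now take $h=(W_0\xi^\infty)_k$ in (12), and sum the squares over $T_t\cup\operatorname{supp}\xi^\infty$. After absorbing the term $r=t+1$, we obtain
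$$\|\xi^{t+1}-\xi^\infty\|\le C\omega\max_{t-q<r\le t}\|\xi^r-\xi^\infty\|.$$
Therefore $\|\xi^t-\xi^\infty\|\le A(C\omega)^{\lceil t/q\rceil}$.

If $\alpha<1/3$ and $\nu$ is small, then $|h_k^r|\le\omega A=o(1)$ on $\mathcal K$. Each coordinate then uses at most two adjacent intervals, and the argument applies with $q=1$. Since $\nu$ is arbitrary, (3) gives the stated error bound.

*The cost.* Let $\hat D$ be the full-data slopes, $D$ the slopes of $\pi_t$, and $T=T_t$. Then $\xi^{t+1}_T$ solves
$$\big(I-(D-\hat D)_{TT}W_{TT}\big)\xi_T=\big(P^{\pi_t}(z^0)-a^0\big)_T.$$
The determinant of this system is $\det J(D)/\det J(\hat D)\ne0$. Solving it and forming $z^0+W\xi^{t+1}$ takes $O(s^3+Ns)$ operations. ∎

### A.5 Proof of Proposition 3.1

Only B2 needs proof. We prove parts (1)–(3) for $\mathcal M=\emptyset$, since the arguments are unchanged with $n-o(n)$ rows. The deleted rows are treated in Step 8. "Lasso" includes the elastic net unless $\eta$ is specified. Its solution is almost surely unique (Tibshirani, 2013).

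Call the coordinates that have kinks *items*, and use this common notation.

| | Items | $A_k$ | $\vartheta_k$ | $\rho$ | Critical values |
|---|---|---|---|---|---|
| Lasso | features | column $k$ of $X$ | $\hat\beta_k$ | $y-X\hat\beta$ | $\pm\lambda$ |
| SVM | samples | $y_kx_k$ | $-y_ku_k\in[0,1]$ | $\hat\beta$ | $1$ |

Put $w_k=A_k^\top\rho$. A superscript $(k)$ denotes the problem without item $k$, and $\tau_k=A_k^\top\rho^{(k)}$.

For the SVM, let $H=\operatorname{diag}(\eta_j)$. Optimality says that $H\hat\beta=\sum_k\vartheta_kA_k$, with $\vartheta_k=1$ if $w_k<1$ and $\vartheta_k=0$ if $w_k>1$.

The bounds in Steps 1 and 2 fail with probability smaller than every power of $1/n$. They therefore hold at once for all problems with at most two rows or columns deleted. We work on that event.

*Step 1: norms.* For the Lasso, comparison with $\beta=0$ gives $\|\rho\|\le C\sqrt n$ and $\|\hat\beta\|_1\le Cn$. Outside its $\lfloor n/2\rfloor$ largest entries, $\hat\beta$ thus has norm at most $C\sqrt n$. Lemma B.1 and $\|X\hat\beta\|\le C\sqrt n$ bound the remaining part, so $\|\hat\beta\|\le C\sqrt n$.

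Let $S$ be the support. Then $\lambda^2|S|\le C\|\rho\|^2$. Also, given $X$, a chi-square bound for the noise and a union bound show that $y$ is at distance at least $\sigma\sqrt n/2$ from the span of any $cn$ columns, for small $c$. Whether $|S|$ exceeds $cn$ or not, $\|u\|=\|\rho\|\ge c\sqrt n$.

For the SVM, comparison with zero gives $\|\hat\beta\|\le C\sqrt n$. Every item has $w_k\ge1$ or $\vartheta_k=1$, so
$$n\le\|w\|^2+\|\vartheta\|^2\le C\|\vartheta\|^2.$$

Suppose that $\|\hat\beta^\perp\|\le\varsigma^2\sqrt n$ for a small constant $\varsigma$. Put $\bar w_k=(A_k^\top\theta)(\theta^\top\hat\beta)$ and $\chi_k=1\{\bar w_k<1\}$. At most $C\varsigma^2n$ items have $|w_k-\bar w_k|>\varsigma$. By the Dvoretzky–Kiefer–Wolfowitz inequality for $|x_k^\top\theta|$, at most $C\varsigma n$ items have $|\bar w_k-1|\le\varsigma$. Hence $\|\chi-\vartheta\|\le C\sqrt{\varsigma n}$.

Given $y$ and $X\theta$, there are $O(n)$ possible vectors $\chi$. For each of them, the projection of $\sum_k\chi_kA_k$ orthogonally to $\theta$ and $H\theta$ has norm at least $c\|\chi\|$. The same projection of $H\hat\beta$ has norm at most $C\varsigma^2\sqrt n$. This is a contradiction for small $\varsigma$, so $\|\hat\beta^\perp\|\ge c\sqrt n$.

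*Step 2: deleting one item.* In the Lasso without item $k$, the residual is a firmly nonexpansive function of the response. It equals $\rho^{(k)}$ at $y$, and it equals $\rho$ at $y-\vartheta_kA_k$. Also $\vartheta_kw_k\ge\eta\vartheta_k^2$.

For the SVM, let $\rho^{(k)}[v]$ minimize the objective without item $k$, minus $v^\top\beta$. By strong convexity, this map is $C$-Lipschitz in $v$. Moreover $\rho=\rho^{(k)}[\vartheta_kA_k]$.

In both models it follows that $\|\rho-\rho^{(k)}\|\le C|\vartheta_k|$, and

$$\text{Lasso: }\ \|\rho-\rho^{(k)}\|^2+\eta\vartheta_k^2\le|\vartheta_k\tau_k|,\qquad\text{SVM: }\ c\|\rho-\rho^{(k)}\|^2\le\vartheta_k(w_k-\tau_k).\tag{13}$$

In the Lasso, given $y$ and the other columns, $A_k$ is Gaussian. Its mean has norm $O(n^{-1/2})$, and its covariance lies between $cI/n$ and $I/n$. In the SVM, $A_k$ is independent of $\rho^{(k)}$.

By Step 1, in both models $\tau_k$ has a bounded conditional density and $|\tau_k|\prec1$. In particular, $\|\rho-\rho^{(k)}\|^2\prec\sqrt n$.

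*Step 3: the upper bound in B2(3).* It suffices to prove $\mathbb P(|g_k|\le\delta)\le C\delta$ on our event. For the Lasso, Step 2 gives $\big||\tau_k|-\lambda\big|\le C|g_k|$, and $\tau_k$ has a bounded density.

For the SVM, $|g_k|\le\delta$ implies that
$$|A_k^\top\rho^{(k)}[\vartheta A_k]-1|\le C\delta\quad\text{for some }\vartheta\in\{0,1\}.$$
On a ball of constant radius, the function $A\mapsto A^\top\rho^{(k)}[\vartheta A]$ is $A^\top\rho^{(k)}$ plus a $C$-Lipschitz function. So it increases at rate at least $c\sqrt n$ in the direction of $(\rho^{(k)})^\perp$. The component of $A_k$ in that direction is an independent $\mathcal N(0,1/n)$ variable, which gives the bound.

The same proof applies to each problem $(k)$.

*Step 4: few items change position.* Steps 4 and 5 concern the SVM and the Lasso with $\eta=0$. Let $E$ be the set of items for which $w_l$ is critical. When no gap vanishes, these are the items of slope one. Off $E$, the gap $|g_l|$ is the distance from $w_l$ to the critical values.

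Say that $l$ *moves* when $k$ is deleted if $w_l$ and $w_l^{(k)}$ compare differently (below, equal or above) with some critical value. Put $\delta=n^{-1/8}$. By Step 2, only $\prec n^{3/4}$ items have $|w_l-w_l^{(k)}|>\delta$. Every other moving item lies in $V(\delta)$ if $l\notin E$, and in $V^{(k)}(\delta)$ if $l\in E$.

Step 3 and Markov's inequality now give two statements w.h.p.

- For every $k$, only $o(n)$ items outside $E$ move.
- For all but $o(n)$ values of $k$, only $o(n)$ items in $E$ move.

*Step 5: $E$ is not too large.* Let $n'$ be the dimension of $\rho$. Suppose that $|E|\ge n'-\varsigma n$ for a small constant $\varsigma$. Take $k$ satisfying both statements of Step 4, and let $E_k$ be the set of items of $E\setminus\{k\}$ that do not move.

The vector $\rho-\rho^{(k)}$ is orthogonal to $A_l$ for every $l\in E_k$. By general position, the span of these vectors has codimension at most $2\varsigma n$.

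The set $E_k$ is obtained from $E^{(k)}$ by removing $o(n)$ items. Given problem $(k)$, it is therefore one of $e^{o(n)}$ sets. A chi-square bound and a union bound put $A_k$ within $C\sqrt\varsigma$ of the span. Hence
$$|\tau_k-w_k|\le C\sqrt\varsigma\,|\vartheta_k|.$$

Since $\|\vartheta\|_1\le Cn$, at least $n'/4$ items then have $\tau_k$ within $C\sqrt\varsigma$ of a critical value. By the density bound and Markov's inequality, this has probability at most $C\sqrt\varsigma+o(1)$.

So, with probability as close to one as desired, $|E|\le n'-cn$ for some $c>0$. We assume this wherever $E$ is used below.

*Step 6: the $\tau_k$ are spread out.* Let $\mathcal I$ consist of the features with $\beta_k^*=0$ for the Lasso, and of all items for the SVM. For $k\in\mathcal I$, the vector $A_k$ is independent of problem $(k)$. By Step 1, the conditional density of $\tau_k$ is bounded below on compact sets.

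We claim that any fixed open interval contains $\tau_k$ for at least $cn$ of the $k\in\mathcal I$, w.h.p. Take a nonzero Lipschitz bump $\psi\ge0$ supported in the interval, and put
$$Y_k=\psi(\tau_k)-\mathbb E[\psi(\tau_k)\mid\rho^{(k)}].$$
By Step 2, deleting a second item $l\in\mathcal I$ changes $Y_k$ by $o(1)$ in $L^2$. Given the problem without $k$ and $l$, the modified $Y_k$ and $Y_l$ are independent and centered. So $\mathbb EY_kY_l=o(1)$, and Chebyshev's inequality proves the claim.

*Step 7: B2(1), B2(2) and the lower bound in B2(3).* For the Lasso, use the interval $(2\lambda,3\lambda)$. It gives $cn$ features in $\mathcal I$ with $|\hat\beta_k|\ge c$. So the support has size at least $cn$, and $\|\hat\beta^\perp\|\ge c\sqrt n$. This proves B2(1), using Step 5 when $\eta=0$.

If $\eta>0$, then (13) gives $|\hat\beta_k|\prec1$. If $\eta=0$, Steps 4 and 5 show that $\hat\beta-\hat\beta^{(k)}$ has at most $n-cn$ nonzero entries. Lemma B.1 then gives $\|\rho-\rho^{(k)}\|\ge c|\vartheta_k|$, and (13) again yields $|\hat\beta_k|\prec1$. Finally, each $|\rho_i|$ is at most the absolute leave-one-out residual, which is $\prec1$ by Step 1. This proves B2(2).

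For the SVM, B2(2) follows from Step 1 and $|w_k|\le|\tau_k|+C$. For B2(1), suppose that $\tau_k\in(1-\varsigma,1)$ and $k\notin E$. Then $\vartheta_k=1$ and $w_k<1$, so (13) gives $\|\rho-\rho^{(k)}\|^2\le C\varsigma$.

On the other hand, by Steps 4 and 5, $H(\rho-\rho^{(k)})$ equals $A_k$ plus a combination of at most $p-cn$ other vectors $A_l$. By Lemma B.1, its norm is at least a constant. This is impossible for small $\varsigma$. So Step 6 gives $|E|\ge cn$, which together with Step 5 proves B2(1).

Call an item *idle* if $|w_k|<\lambda$ for the Lasso, or $w_k>1$ for the SVM. The same inequality for $\tau_k$ implies that $k$ is idle. By Step 6, the set $Z$ of idle items in $\mathcal I$ has size at least $cn$ w.h.p.

For a fixed set $Z_0$, the event $Z=Z_0$ says that the solution without $Z_0$ makes exactly the items of $Z_0$ idle within $\mathcal I$. Condition on $Z$ and on the problem without $Z$. The $w_k$ with $k\in Z$ are then independent, with the law of $A^\top\rho$ for a fresh item $A$, restricted to the idle region. This law has density at least $c$ near a critical value. A binomial bound gives $|V(\delta)|\ge cn\delta$ w.h.p. in the required range.

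*Step 8: the deleted rows.* For $i\in\mathcal M$ we have $a_i=0$ and $|z_i|=|x_i^\top\hat\beta_{\setminus\mathcal M}|\prec1$. Given the retained data, the variables $P_i(z_i)$ are i.i.d.

For the Lasso, they are centered Gaussians with variance in $[c,C]$. This gives B2(4).

For the SVM, they are at most one in size, and of size one with probability at least $c$. If $m\ge n^{\nu/2}$, the law of large numbers gives $\varrho\ge c\sqrt m$ w.h.p. Otherwise, the bounded density of $y_iz_i$ gives
$$\mathbb P(0<\varrho<n^{-\nu}\sqrt m)\le Cm^{3/2}n^{-\nu}+o(1)\to0.\qquad∎$$

## Appendix B: Technical Lemmas

Here $G$ is an $n\times p$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, and $b>0$ is fixed.

**Lemma B.1.** *For small $\kappa$, the matrix $G$ is good with probability at least $1-e^{-n}$. If $X$ is a fixed good matrix and $\Pi_u,\Pi_\beta$ are fixed projections of bounded corank, the same holds for $X'=X+\Pi_u(G-X)\Pi_\beta$, with a smaller $\kappa$.*

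*Proof.* Let $A$ be an $r\times s$ matrix with the same entry law, where $r\le N$ and $r-s\ge bn/2$. A $(\varsigma/C_0)$-net of the unit sphere gives
$$\mathbb P(\sigma_{\min}(A)\le\varsigma,\ \|A\|\le C_0)\le(3C_0/\varsigma)^s(C\varsigma)^r\le C^n\varsigma^{bn/2}.$$
Choose $C_0$ large and then $\varsigma$ small. Both this probability and $\mathbb P(\|A\|>C_0)$ then survive a union bound over $2^N$ submatrices. This proves the first claim.

For the second, take rows $E$ and columns $S$ with $|E|\ge|S|+bn$, and let $v$ be supported on $S$. We have
$$X'v=G\Pi_\beta v+X(I-\Pi_\beta)v+(I-\Pi_u)(X-G)\Pi_\beta v.$$
The last two terms lie in a fixed space of bounded dimension. Restrict to $E$ and project that space out. The bound above then gives $\|(X'v)_E\|\ge\varsigma\|\Pi_\beta v\|$, simultaneously for all $E$, $S$ and $v$.

Since $X$ is good, also $\|(X'v)_E\|\ge\kappa\|v\|-C\|\Pi_\beta v\|$. The two bounds together give $\|(X'v)_E\|\ge c\|v\|$. Wide submatrices are handled by transposing. ∎

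**Lemma B.2.** *Let $X$ be good, and let $D$ be admissible and $b$-balanced.*

*(a) $\|J^{-1}\|+\|W\|\le C$ and $\det J>0$.*

*(b) Suppose $D+\gamma\iota_k\iota_k^\top$ is also admissible and $b$-balanced. Then $c\le1-\gamma W_{kk}\le C$, and the matrix $W$ for these slopes is*
$$W+\gamma\,W\iota_k\iota_k^\top W/(1-\gamma W_{kk}).$$

*Proof.* Let $Je=f$ and $d=De$, so that $(I-D)e=Kd+f$. Since $K$ is skew-symmetric,
$$\sum_kD_k(1-D_k)e_k^2=d^\top f.$$
Put $\varsigma=\|f\|+(\|e\|\|f\|)^{1/2}$. The part of $e$ with slopes in $(0,1)$ has norm $O(\varsigma)$. So $Kd$ has norm $O(\varsigma)$ on the coordinates of positive slope.

On each side, balance and goodness now bound the slope-one part of $e$ by $O(\varsigma)$. Thus $\|d\|\le C\varsigma$. Since $e=d+Kd+f$, we get $\|e\|\le C\varsigma$, and hence $\|e\|\le C\|f\|$.

If all slopes lie in $(0,1)$, then $JD^{-1}$ has positive definite symmetric part, so $\det J>0$. By continuity, $\det J\ge0$ in general. This proves (a).

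The formula in (b) is the Sherman–Morrison identity for $W^{-1}=(I+K)^{-1}-D$. The number $1-\gamma W_{kk}$ is the ratio of the two determinants $\det J$, so it is positive. It is bounded by (a). Exchanging the two patterns shows that its reciprocal is bounded too. ∎

**Lemma B.3.** *(a) If $f$ is $L$-Lipschitz in the Frobenius norm on a set $\mathcal G$, there is a constant $\bar f$ with*
$$\mathbb P(G\in\mathcal G,\ |f(G)-\bar f|>x)\le2e^{-nx^2/(2L^2)}.$$

*(b) Let $\Phi(G)$ be an $N\times N$ matrix that is bounded and Lipschitz in operator norm on good matrices. Suppose that conjugating $\tilde K$ by a diagonal sign matrix conjugates $\Phi$ by the same matrix. Then $\bar\Phi=\mathbb E[\Phi\,1\{G\text{ good}\}]$ is diagonal, and for fixed unit vectors $v,v'$,*
$$\mathbb P\big(G\text{ good},\ |v^\top(\Phi-\bar\Phi)v'|>x\big)\le Ce^{-cnx^2}.$$
*Moreover, w.h.p. $\|(\Phi-\bar\Phi)_{TT}\|\le C\sqrt{|T|\log n/n}$ for all $T$. These conclusions apply to fixed polynomials in $D$, $\tilde K$, $\tilde W$ and $\tilde W^\top$, for any admissible $b$-balanced $D$.*

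*Proof.* For (a), extend $f$ to an $L$-Lipschitz function on all matrices and apply the Gaussian concentration inequality.

For (b), sign changes preserve goodness and the law of $G$, so $\bar\Phi$ is diagonal. Apply (a) to $v^\top\Phi v'$. Integrating the tail shows that $\bar f$ is within $C/\sqrt n$ of $v^\top\bar\Phi v'$, which gives the tail bound.

A union bound over all sets $T$, and over $\frac14$-nets of their unit spheres, gives the norm bound. The hypotheses hold for the stated polynomials by Lemma B.2(a) and the resolvent identity. ∎
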